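# Optimal Estimation of Simultaneous Signals Across Many Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistics for the same $n$ genetic variants are now available for many tissues and traits, and a basic question is how much signal these studies share. Given independent $X_i\sim N(\theta_i,\mathbf I_m)$, $i\le n$, we estimate the average over $i$ of the $r$th largest of $|\theta_{i1}|,\dots,|\theta_{im}|$, the effect size that replicates in $r$ of $m$ studies. With no assumption on the means, the minimax risk is of order
$$\log\Big(1+\frac{\sqrt{r(m-r+1)}}{\log n}\Big)$$
outside a narrow window around the phase transition. In particular, the signal common to all studies can be estimated at the rate $\sqrt m/\log n$. About $(\log n)^2$ studies can therefore be integrated, although the joint distribution of the effects cannot be learned beyond about $\log n$ studies. For an arbitrary monotone sharing rule, we bound the risk from below by its spectral sensitivity and from above by its approximate degree. Minimax rates under sparse overlap are also obtained.

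## 1 Introduction

### 1.1 Integrating summary data from many studies

Ma, Cai and Li (2018) measured the genetic overlap between a disease and the expression of a gene by the $T$-score $\sum_i|\theta_i\mu_i|$, where $\theta$ and $\mu$ are the means of two vectors of $z$-scores. They found the minimax rates for this non-smooth functional when the two supports have a sparse overlap.

Integrative analyses often involve many more than two studies. One asks for effects that replicate in $r$ of $m$ studies (Benjamini and Heller, 2008), or for the pattern of sharing among dozens of tissues (Urbut et al., 2019). Rates for non-smooth functionals are logarithmic in the number $n$ of variants, and $\log n$ is about 14 for a million variants. So $m$ cannot be treated as a constant. This paper asks how many studies can be integrated before the amount of simultaneous signal ceases to be estimable.

We observe independent vectors
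$$X_i\sim N(\theta_i,\mathbf I_m),\qquad i=1,\dots,n,$$
where $X_{ik}$ is the $z$-score of variant $i$ in study $k$. The means are deterministic and unbounded.

### 1.2 Justification of the sharing score

A *sharing rule* is a nonconstant monotone function $F:\{0,1\}^m\to\{0,1\}$. It says which sets of studies count as a shared signal. For $a\in\mathbb R^m$ put
$$F^*(a)=\sup\{t: F(1\{a_1>t\},\dots,1\{a_m>t\})=1\}.$$
With absolute values taken coordinatewise, the *sharing score* is
$$T_F(\theta)=\sum_{i=1}^nF^*(|\theta_i|).$$
It is the number of variants that satisfy the rule at effect size $t$, integrated over $t>0$.

For the rule $F_r(x)=1\{\sum_kx_k\ge r\}$, the summand is the $r$th largest absolute effect. Thus $r=m$ gives the simultaneous signal $\sum_i\min_k|\theta_{ik}|$, and $r=1$ gives the mixed $\ell_1/\ell_\infty$ norm. The rule "the disease and at least one tissue" gives $\sum_i\min\{|\theta_{i1}|,\max_{k\ge2}|\theta_{ik}|\}$.

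The $T$-score integrates the count $\#\{i:|\theta_i|>t,\ |\mu_i|>t'\}$ over two thresholds. We use one common threshold, which replaces the product by the minimum. An $m$-fold product multiplies the error in one study by the other $m-1$ effects, and its minimax risk is infinite unless the means are bounded. The sharing score stays on the scale of a single effect, so its risk can be compared across $m$.

### 1.3 Related works

For $m=1$ the score is the $\ell_1$ norm. Following Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) showed that its minimax risk over $\mathbb R^n$ is of order $1/\log n$. Collier, Comminges and Tsybakov (2020) treated sparse vectors. Cai and Tan (2015) and Ma, Cai and Li (2018) studied two sequences. Polyanskiy and Wu (2019) related the risk of an additive functional to a variational problem, which must still be solved for each functional. We know of no minimax rates for these scores with growing $m$.

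The closest result in growing dimension concerns noisy population recovery. There the $\theta_i$ are binary, their bits are flipped at random, and the frequency of one pattern is estimated. Polyanskiy, Suresh and Wu (2017) showed that the sample size needed for constant accuracy has $\log n\asymp m^{1/3}$. With unknown real effect sizes we find the exponent $1/2$.

Our bounds involve two notions from the analysis of Boolean functions: approximate degree (Nisan and Szegedy, 1994; Paturi, 1992) and spectral sensitivity (Huang, 2019; Aaronson et al., 2021). The square root in our rates has the same origin as in quantum algorithms for order statistics (Dürr and Høyer, 1996; Nayak and Wu, 1999). Known robustness and composition theorems (Sherstov, 2013; Pednekar and Podder, 2026) concern total degree, which corresponds to the $\ell_1$ norm of a frequency vector. Gaussian noise charges its squared $\ell_2$ norm, so we need different arguments in both directions.

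### 1.4 Main contributions

We determine the minimax rate up to constants, away from the phase transition, for every order statistic and every read-once AND/OR rule (Theorem 3). This follows from lower and upper bounds valid for all sharing rules (Theorems 1 and 2). We also show that sparse overlap changes the dependence on $m$ (Theorem 4).

The proofs use two new devices. The lower bounds use priors built from positive $2\times2$ matrix-valued measures, which carry the idea of the spectral adversary method (Ambainis, 2002; Barnum, Saks and Szegedy, 2003) over to Gaussian mixtures. The estimator converts a bounded multilinear polynomial of degree $d$ into a function whose frequencies have Euclidean norm $O(\sqrt d)$, with no logarithmic loss.

## 2 Minimax Optimal Estimation of the Sharing Score

### 2.1 Minimax lower bounds

Let $D_F(s)$ be the set of mean matrices with $F^*(|\theta_i|)>0$ for at most $s$ indices $i$. No individual study is required to be sparse. We take $s=\lfloor n^\beta\rfloor$ with $0<\beta\le1$, so that $\beta=1$ imposes no restriction. Define
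$$\mathcal R(\hat T)=\frac1{n^2}\mathbb E(\hat T-T_F(\theta))^2,\qquad \mathcal R^*(F,s)=\inf_{\hat T}\sup_{\theta\in D_F(s)}\mathcal R(\hat T).$$
Both $m$ and $F$ may depend on $n$. Throughout, $\beta$, $\delta\in(0,1)$ and $K\ge1$ are fixed. Constants depend only on these three numbers, and $n$ is large in terms of them.

We attach four quantities to $F$.

- The *spectral sensitivity* $\lambda$ is the largest eigenvalue of the *sensitivity graph*. This graph joins $x,y\in\{0,1\}^m$ when they differ in one coordinate and $F(x)\ne F(y)$.
- The *approximate degree* $d$ is the least degree of a multilinear polynomial $p$ with $0\le p\le1$ and $|p-F|\le1/3$ on $\{0,1\}^m$.
- The *one-sided degree* $d_0$ is defined in the same way, with the added condition $p=0$ on $F^{-1}(0)$.
- A *minterm* is a minimal set of coordinates that forces $F=1$ when set to one, and a *maxterm* is a minimal set that forces $F=0$ when set to zero. Let $\sigma$ be the largest size of such a set.

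The sensitivity graph contains a star with $\sigma$ edges, so $1\le\sqrt\sigma\le\lambda\le m$. Also,
$$F^*(a)=\max_{S\text{ minterm}}\ \min_{k\in S}a_k=\min_{S\text{ maxterm}}\ \max_{k\in S}a_k. \tag{1}$$

Aaronson et al. (2021) proved that $\lambda\lesssim d\le\lambda^2$. We call $F$ *regular* if $d\le K\lambda$. The following rules are regular with an absolute constant $K$.

- For $F_r$, the graph is biregular between the Hamming weights $r-1$ and $r$, so $\lambda=\sqrt{r(m-r+1)}$. Paturi (1992) proved $d\asymp\sqrt{r(m-r+1)}$.
- For an AND/OR formula in which each study appears once, $\lambda\asymp d\asymp\sqrt m$ (Aaronson et al., 2021, Theorems 1 and 6 and Section 6).

**Theorem 1.**

1. For every rule with $m\le\sqrt s$,
$$\mathcal R^*(F,s)\gtrsim\frac{s^2}{n^2}\min\Big\{\frac{\lambda}{\log n},\,m^{-\delta}\Big\}.$$
2. If $F$ is regular and $\lambda\ge m^\delta\log n$, then $\mathcal R^*(F,s)\gtrsim (s^2/n^2)\log m$.
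3. If $\beta<1$ and $r^{1+\delta}\le\log n$, then $\mathcal R^*(F_r,s)\gtrsim s^2r/(n^2\log n)$.

### 2.2 Optimal estimators via Boolean polynomial approximation

Put $\bar d=d$ if $\beta=1$ and $\bar d=d_0$ if $\beta<1$. Let $p$ be a polynomial attaining that degree. Let $\mathcal B(a)$ be the class of bounded continuous functions on $\mathbb R^m$ whose Fourier transform is supported in
$$\mathcal K_a=\{\xi:\ \|\xi\|_2\le a\sqrt{\bar d},\ \ \|\xi\|_1\le a\bar d\}.$$
Each $\mathcal B(a)$ is a vector space, and $\mathcal B(a)\mathcal B(a')\subset\mathcal B(a+a')$. We approximate $F^*(|\cdot|)$ within such a class and then estimate the approximation without bias.

**Step 1: comparison with a threshold.** Fix a smooth $\varphi_*:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $t\ge0$ let $\varphi(x)=\varphi_*(|x|-t)$. The dyadic Littlewood–Paley decomposition gives real functions $\varphi_j$ with
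$$\varphi=\sum_{j\ge0}\varphi_j,\qquad \operatorname{supp}\hat\varphi_j\subset[-2^j,2^j],\qquad\|\varphi_j\|_\infty\le C2^{-10j},$$
uniformly in $t$. Since $\varphi(0)=0$, we may subtract constants so that every $\varphi_j(0)=0$. Define
$$\varphi^\tau=\sum_{j\ge0}\{1-(1-e^{\mathrm i4^j\tau})^4\}\varphi_j,\qquad f_t(\theta)=\int_{-\pi}^{\pi}p\big(\varphi^\tau(\theta_1),\dots,\varphi^\tau(\theta_m)\big)\,k_M(\tau)\,d\tau,$$
where $\theta\in\mathbb R^m$ and $k_M$ is the probability density proportional to $\cos^{2M}(\tau/2)$.

**Proposition 1.** Let $M=C_0\bar d$, with $C_0$ a sufficiently large absolute integer. Then $f_t$ is real, $f_t\in\mathcal B(\sqrt{C_0})$, and
$$|f_t(\theta)-p(\varphi(\theta_1),\dots,\varphi(\theta_m))|\le1/20\quad\text{for all }\theta\in\mathbb R^m.$$
If $\beta<1$, then $f_t(\theta)=0$ whenever $F^*(|\theta|)=0$.

**Step 2: averaged bisection.** For a large constant $A$, put
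$$\epsilon=A\sqrt{\bar d/\log n},\qquad\ell_j=(3/2)^j\epsilon,\qquad h_j=\ell_j/3.$$
Let $G_{j,t}(\theta)$ be the probability of at least $12j$ successes in $50j$ independent trials with success probability $\{f_{t/h_j}(\theta/h_j)/1.05\}^2$. Define $U_{0,t}=0$ and
$$U_{j,t}=G_{j,t+h_j}\,(h_j+U_{j-1,t+h_j})+(1-G_{j,t+h_j})\,U_{j-1,t}.$$
Then $t+U_{j,t}(\theta)$ is the expected result of a randomized search for $F^*(|\theta|)$ in $[t,t+\ell_j]$. Each step discards the lower or the upper third of the current interval, and the search returns the final left endpoint.

**Step 3: unbiased estimation.** Split the data into independent $N(\theta_i,2\mathbf I_m)$ vectors $X_i'=X_i+W_i$ and $X_i''=X_i-W_i$, using auxiliary $W_i\sim N(0,\mathbf I_m)$. Let $J$ be the least integer with $\ell_J\ge3\log n$, and let $\hat t_i=\max\{0,\lfloor F^*(|X_i''|)-\log n\rfloor\}$. The estimator is
$$\widehat T=\sum_{i=1}^n\hat V_i,\qquad \hat V_i=\hat t_i+\mathbb E_Z\,U_{J,\hat t_i}(X_i'+\mathrm i\sqrt2Z),$$
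where $Z\sim N(0,\mathbf I_m)$ and $U_{J,t}$ is extended to an entire function. The use of imaginary noise goes back to Stefanski (1989).

### 2.3 Theoretical properties and minimax optimality

**Theorem 2.**

1. Suppose $\beta\in(1/2,1]$ and $\bar d\log(2m)\le K\log n$. For a sufficiently large constant $A$,
$$\sup_{\theta\in D_F(s)}\mathcal R(\widehat T)\lesssim\frac{s^2}{n^2}\cdot\frac{\bar d}{\log n}.$$
2. The plug-in estimator $\overline T=T_F(X)$ satisfies $\sup_\theta\mathcal R(\overline T)\lesssim\log(2\lambda)$.

Thus every sharing rule with $d\,m^\delta\le\log n$ satisfies
$$\frac{\lambda}{\log n}\lesssim\mathcal R^*(F,n)\lesssim\frac d{\log n}. \tag{2}$$
For regular rules the bounds match, which gives our main result.

**Theorem 3.** Let $F$ be regular and suppose that $\lambda/\log n\notin(m^{-\delta},m^\delta)$. Then
$$\mathcal R^*(F,n)\asymp\log\Big(1+\frac\lambda{\log n}\Big).$$
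The rate is attained by $\widehat T$ below the excluded window and by $\overline T$ above it.

For $m\asymp(\log n)^\alpha$ the rates are as follows.

| Rule | Risk below the transition | Risk above the transition |
|---|---|---|
| Minimum, maximum, any read-once formula | $\sqrt m/\log n$ for $\alpha<2$ | $\log m$ for $\alpha>2$ |
| Median | $m/\log n$ for $\alpha<1$ | $\log m$ for $\alpha>1$ |

By (1), $F^*(|\cdot|)$ is 1-Lipschitz for the $\ell_\infty$ norm. The second row therefore shows that, for $\alpha>1$, the empirical distribution of the $\theta_i$ cannot be estimated consistently in the corresponding 1-Wasserstein distance. For $1<\alpha<2$, the signal common to all studies is estimable nonetheless.

### 2.4 Estimation under sparse overlap

**Theorem 4.**

1. If $\beta\in(1/2,1)$ and $\sqrt{rm}\,m^\delta\le\log n$, then
$$\mathcal R^*(F_r,s)\asymp\frac{s^2}{n^2}\cdot\frac{\sqrt{rm}}{\log n}.$$
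2. If $\beta\in(0,1/2)$ and $m\le n$, then $\mathcal R^*(F,s)\asymp s^2\log n/n^2$ for every rule.

For $m=r=2$, the dependence on $s$ and $n$ is the one that Ma, Cai and Li (2018) found for the $T$-score with large signals. For growing $m$, sparsity breaks the symmetry between the minimum and the maximum. An estimator must be almost unbiased at every variant that is null in even one study, and this raises the factor for the minimum from $\sqrt m$ to $m$. Part 2 uses only standard arguments and is included for comparison.

## 3 Discussion

The bias of $\widehat T$ depends only on the marginal law of each row. Part 1 of Theorem 2 therefore remains valid under linkage disequilibrium within independent blocks of at most $n^b$ variants, for any fixed $b<2\beta-1$. The variance bound is multiplied by $n^b$, and a larger $A$ absorbs this factor.

Several questions remain open. We have not found the exact order inside the window of Theorem 3, or for rules with $d\gg\lambda$, where (2) leaves a gap. Under sparse overlap, we have not treated $\beta=1/2$ or values of $m$ beyond those in Theorem 4. Our constants are not optimized, and we make no claim about the numerical performance of $\widehat T$.

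## References

Aaronson, S., Ben-David, S., Kothari, R., Rao, S. and Tal, A. (2021). Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*. arXiv:2010.12629.

Ambainis, A. (2002). Quantum lower bounds by quantum arguments. *J. Comput. System Sci.* 64.

Barnum, H., Saks, M. and Szegedy, M. (2003). Quantum query complexity and semi-definite programming. *CCC*.

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* 48.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Boyer, M., Brassard, G., Høyer, P. and Tapp, A. (1998). Tight bounds on quantum searching. *Fortschr. Phys.* 46.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

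Cai, T. T. and Tan, X. L. (2015). Optimal estimation of a quadratic functional and detection of simultaneous signals. arXiv:1505.01585.

Collier, O., Comminges, L. and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26.

Dürr, C. and Høyer, P. (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.* 190.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Ma, R., Cai, T. T. and Li, H. (2018). Optimal estimation of simultaneous signals using absolute inner product with applications to integrative genomics. arXiv:1801.08120.

Nayak, A. and Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. *STOC*.

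Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.

Pednekar, S. and Podder, S. (2026). A general composition theorem for approximate degree. arXiv:2609.30139.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*. arXiv:1702.05574.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sherstov, A. A. (2013). Making polynomials robust to noise. *Theory Comput.* 9.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

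Urbut, S. M., Wang, G., Carbonetto, P. and Stephens, M. (2019). Flexible statistical methods for estimating and testing effects in genomic studies with multiple conditions. *Nat. Genet.* 51.

---

# Supplement

## S1 Proofs of the Minimax Lower Bounds

### S1.1 Signed measures and matrix-valued priors

For a finite signed or complex measure $\mu$ on a Euclidean space, let $\|\mu\|$ be its total variation norm. Put
$$\hat\mu(\xi)=\int e^{\mathrm i\langle\xi,\theta\rangle}d\mu,\qquad\|\mu\|_\epsilon=\|\mu*N(0,\epsilon^{-2}\mathbf I)\|.$$
The scale $\epsilon$ is chosen separately in each part of the proof. Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose that two priors have the following properties:

- each gives probability $1-o(1)$ to $D_F(s)$;
- the two means of $T_F$ differ by $\Delta$, and its two variances are $o(\Delta^2)$;
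- the two laws of the data have total variation distance $o(1)$.

Then
$$\mathcal R^*(F,s)\gtrsim\Delta^2/n^2. \tag{3}$$
Indeed, an estimator within $\Delta/4$ of $T_F$ with probability $3/4$ throughout $D_F(s)$ would distinguish the two laws.

**Proposition 2.** Let $\Psi$ be a signed measure on $\mathbb R^m$ of total mass zero, with
$$\|\Psi\|\lesssim1,\qquad\Big|\int F^*d\Psi\Big|\gtrsim1,\qquad\int\|\theta\|_\infty^2\,d|\Psi|\lesssim\sqrt s,\qquad\|\Psi\|_\epsilon\le n^{-2}.$$
Then $\mathcal R^*(F,s)\gtrsim s^2\epsilon^2/n^2$.

To construct $\Psi$, let $M_\zeta=(M_\zeta^{ab})_{a,b\in\{0,1\}}$ be a symmetric matrix of measures on $\mathbb R$ that is entire in $\zeta$. Call it *admissible* if, for real $\zeta$, its value on every Borel set is real and positive semidefinite, and $M_\zeta(\mathbb R)=\mathbf I_2$. For real unit vectors $u,v$ indexed by $\{0,1\}^m$, define
$$\Pi_\zeta=u^\top M_\zeta^{\otimes m}v,\qquad\Phi(\zeta)=\int F^*d\Pi_\zeta.$$
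Thus $\Pi_\zeta$ is a measure on $\mathbb R^m$ of total mass $u^\top v$. For real $\zeta$, positivity gives
$$|\Pi_\zeta|\le\tfrac12\big(u^\top M_\zeta^{\otimes m}u+v^\top M_\zeta^{\otimes m}v\big). \tag{4}$$
The right side is a probability measure whose one-dimensional marginals are dominated by $M_\zeta^{00}+M_\zeta^{11}$.

For $B>0$ and $l\in\mathbb Z$, let $z_l=(l+\frac12)\pi/B$ and $\gamma_l=(-1)^l/(Bz_l^2)$. Then $\sum_l\gamma_l=0$ and $\sum_l|\gamma_l|=B$. The measure
$$\Psi_\zeta=\Pi_\zeta'-\sum_{l\in\mathbb Z}\gamma_l\,\Pi_{\zeta+z_l}$$
has total mass zero. It is the remainder in the classical interpolation formula for the derivative of a band-limited function (Boas, 1954, Chapter 11).

**Proposition 3.** Let $M_\zeta$ be admissible, $Y\ge1$ and $BY\ge3\log n$. Suppose that
$$\sum_{a,b}\|M_\zeta^{ab}-M_0^{ab}\|_\epsilon\le1/m\qquad\text{for }|\operatorname{Im}\zeta|\le Y. \tag{5}$$
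Then $\|\Psi_\zeta\|_\epsilon\le n^{-2}$ for all real $\zeta$.

Unless stated otherwise, $u$ and $v$ are nonnegative top singular vectors of the bipartite sensitivity graph. They are supported on $F^{-1}(1)$ and $F^{-1}(0)$ respectively, within one connected component. Hence $u^\top v=0$ and
$$\sum_{\text{edges }(x,y)}v_xu_y=\lambda. \tag{6}$$
By monotonicity, each edge with $F(x)=0$ and $F(y)=1$ has the form $y=x+e_k$.

For a $2\times2$ matrix $0\preceq P\preceq\mathbf I$ and a function $g$ on $\{0,1\}^m$, write
$$g[P]=\sum_{z\in\{0,1\}^m}g(z)\bigotimes_{k=1}^mP^{z_k}(\mathbf I-P)^{1-z_k}.$$
With $P_t=M_\zeta((t,\infty))$, we have $M_\zeta^{\otimes m}(F^*>t)=F[P_t]$. Since $u^\top v=0$, it follows that
$$\Phi(\zeta)=\int_{\mathbb R}u^\top F[P_t]\,v\,dt. \tag{7}$$

We need three lemmas.

**Lemma 1.** If the diagonal entries $P^{00},P^{11}$ are at most $1/2$, then $|u^\top F[P]v|\le(2\sigma P^{00})^{1/2}$. If both are at least $1/2$, then $|u^\top F[P]v|\le\{2\sigma(1-P^{11})\}^{1/2}$.

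**Lemma 2.** (i) If $\mu$ is a measure on $\mathbb R^r$ and $\hat\mu(\xi)=0$ for $\|\xi\|_2\le\omega$, then $\|\mu\|_\epsilon\le C^re^{-\omega^2/(4\epsilon^2)}\|\mu\|$.

(ii) If $\mu$ is supported on $[-2,2]$ and annihilates polynomials of degree at most $N$, and $8e\epsilon^2\le N$, then $\|\mu\|_\epsilon\le(4e\epsilon^2/N)^{N/2}\|\mu\|$.

**Lemma 3.** (i) There are $\omega\in(0,1]$ and a real odd Schwartz function $\Gamma$ with $\Gamma(t)=t$ on $[-1,1]$, $\Gamma\ge-1/2$ on $[0,\infty)$, and $\hat\Gamma=0$ on $[-\omega,\omega]$.

(ii) For $q\ge1$ let $w_j(x)=2^{(1-q)j}(1+2^{-j}|x|)^{-q}$. There is a real Schwartz function $g$ with $\hat g=0$ on $[-1,1]$ and $g\ge w_0-w_1$ on $[0,\infty)$.

### S1.2 Proof of Theorem 1

#### Proof of part 1

If $\lambda=1$, then $\sigma=1$ and $F$ is a single coordinate. The claim is then the lower bound of Cai and Low (2011), applied to $s$ rows. Assume from now on that $\lambda>1$.

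*Construction.* We first build a density that leaves a half-line as $\zeta$ moves away from zero. Its component at spatial frequency $2^{-j}$ oscillates in $\zeta$ at frequency $4^{-j}$, which matches the quadratic exponent of the Gaussian noise.

Take $q=9+\lceil2/\delta\rceil$ in Lemma 3, and put
$$g_j(x)=2^{(1-q)j}g(2^{-j}x),\qquad \alpha_j(\zeta)=4\cdot16^j\sin^2(4^{-j}\zeta/2),$$
$$\rho_\zeta(x)=\Big(w_0(x)+4\sum_{j\ge0}16^j|g_j(x)|\Big)1\{x\le0\}+\sum_{j\ge0}\alpha_j(\zeta)g_j(x).$$
Each $g_j$ has integral zero, so $\int\rho_\zeta$ does not depend on $\zeta$.

Let $\zeta$ be real. Since $|\sin4x|\le4|\sin x|$, we have $\sin^2\zeta\le\alpha_0\le\alpha_1\le\dots\le\zeta^2$. Also $g_j\ge w_j-w_{j+1}$ on $[0,\infty)$. Summation by parts on that half-line, and the bound $\alpha_j\le4\cdot16^j$ on the other, give
$$\rho_\zeta\ge w_0\sin^2\zeta\ \text{ on }(0,\infty),\qquad\rho_\zeta\ge w_0\ \text{ on }(-\infty,0]. \tag{8}$$
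Using $|g_j|\lesssim w_j$ and splitting the sums at $2^j=1+|x|$, we also obtain
$$\rho_\zeta(x)\lesssim(1+|x|)^{5-q}\ \text{ on }\mathbb R,\qquad\rho_\zeta(x)\lesssim\zeta^2(1+x)^{1-q}\ \text{ for }x>0. \tag{9}$$

Let $\eta=1/(6\int\rho_0)$ and define
$$M_\zeta^{00}=\tfrac56\delta_{-1}+\eta\rho_\zeta(1+t)\,dt,\qquad M_\zeta^{11}=\tfrac56\delta_1+\eta\rho_\zeta(1-t)\,dt,\qquad M_\zeta^{01}=-c_0\sin\zeta\;\Gamma''(t)\,dt.$$
The off-diagonal density vanishes on $[-1,1]$. Elsewhere, (8) shows that the product of the diagonal densities is at least $\eta^2w_0(1+t)w_0(1-t)\sin^2\zeta$. Since $\Gamma''$ decays rapidly, $M_\zeta$ is admissible for a small constant $c_0>0$. At $\zeta=0$ it is diagonal, with entries supported on $(-\infty,-1]$ and $[1,\infty)$.

*The derivative at zero.* Only the off-diagonal entry has a nonzero derivative at zero. Hence $\Pi_0'$ is the sum, over edges $y=x+e_k$, of $v_xu_y$ times a product measure. That product has the factor $-c_0\Gamma''$ in coordinate $k$ and the probability measure $M_0^{x_jx_j}$ in each coordinate $j\ne k$. In particular $\|\Pi_0'\|\lesssim\lambda$ by (6).

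Fix such an edge and draw the coordinates $j\ne k$. By (1), $F^*$ as a function of $\theta_k$ is $\theta_k$ clipped to an interval $[a,b]$, whose endpoints may be infinite. Since $F(x)=0$ and $F(y)=1$, we have $a\le-1$ and $b\ge1$. Integration by parts gives
$$-\int F^*(\theta)\,\Gamma''(\theta_k)\,d\theta_k=\Gamma(b)+\Gamma(-a).$$
This is always at least $-1$. It is at least $1/2$ if $b=1$ or $a=-1$.

Because $\lambda>1$, the component has more than one edge, so $x$ or $y$ has a second neighbor. If $y-e_j$ is a second neighbor of $y$, then $\theta_j=1$ forces $b=1$. If $x+e_j$ is a second neighbor of $x$, then $\theta_j=-1$ forces $a=-1$. Either event has probability $5/6$. The expected value of the integral is therefore at least $5/12-1/6=1/4$, and
$$\int F^*d\Pi_0'\ge c_0\lambda/4. \tag{10}$$

*Growth on the real line.* For $|t|>1$, the atoms at $\pm1$ ensure that Lemma 1 applies to $P_t$. Together with (9) and $\sigma\le\lambda^2$, it gives
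$$|u^\top F[P_t]v|\le\min\{1,\,C\lambda|\zeta|t^{-2}\}.$$
By (7), $|\Phi(\zeta)|\le2+C\sqrt{\lambda|\zeta|}$. Consequently,
$$\sum_l|\gamma_l\Phi(z_l)|\le2B+C\sqrt{\lambda B}. \tag{11}$$

*Choice of parameters.* For a small constant $c_1>0$, set
$$B=c_1\lambda,\qquad Y=\frac3{c_1}\max\Big\{\frac{\log n}\lambda,\,m^\delta\Big\},\qquad\epsilon^2=\frac{\omega^2}{8Y}.$$
In the strip $|\operatorname{Im}\zeta|\le Y$ we have $|\sin\zeta|\le e^Y$ and $|\alpha_j(\zeta)|\le4\cdot16^je^{Y4^{-j}}$. Lemma 2(i) gives $\|\Gamma''\|_\epsilon\lesssim e^{-2Y}$ and $\|g_j\|_\epsilon\lesssim2^{(2-q)j}e^{-2Y4^{-j}}$. The left side of (5) is thus at most
$$Ce^{-Y}+C\sum_{j\ge0}2^{(6-q)j}e^{-Y4^{-j}}\le CY^{-(q-6)/2}\le CY^{-1/\delta}.$$
This is at most $1/m$ when $c_1$ is small.

Put $\Psi=\Psi_0/\lambda$. Then $\|\Psi\|\lesssim1$, and Proposition 3 gives $\|\Psi\|_\epsilon\le n^{-2}$. By (10) and (11), $\int F^*d\Psi\ge c_0/8$ for small $c_1$. Finally, (4), (9) and the formula for $\Pi'_0$ give $\int\|\theta\|_2^2\,d|\Psi|\lesssim m\le\sqrt s$. Proposition 2 proves part 1.

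#### Proof of part 2

Here $m\ge\lambda\ge\log n$, so $m\to\infty$. Let $N=\lfloor c_2\log m\rfloor$.

*Construction.* For $t\in[1,2]$, let $L_t$ be $\delta_t$ minus the measure that gives Lagrange extrapolation to $t$ from the nodes $-1-j/N$, $0\le j\le N$. For $t\in[-2,-1]$ define $L_t$ by reflection. Each $L_t$ annihilates polynomials of degree at most $N$, and
$$\|L_t\|\le1+\sum_{j=0}^N\frac{(4N)^N}{j!(N-j)!}\le H:=2(8e)^N.$$
Let $\kappa=1/(4H^2)$. Then $\kappa\to0$, and we choose $c_2$ so that $\kappa\ge m^{-\delta/3}$. Put
$$\mu^0=L_1,\qquad\mu^1=\int_{t<0}L_t\,|L_1|(dt),\qquad I_0=[-2,-1],\qquad I_1=[1,2].$$
For $a\in\{0,1\}$, we have $\|\mu^a\|\le H^2$, and $\mu^a$ coincides with $|L_1|$ on $I_{1-a}$.

Let $\nu^a$ be the restriction of $\kappa(|\mu^a|+|L_1|)$ to $I_a$, completed to a probability measure by an atom at $2a-1$. This atom has mass at least $1/2$. Define
$$M_\zeta^{aa}=\nu^a+\kappa\sin^2\zeta\;\mu^a,\qquad M_\zeta^{01}=\kappa\sin\zeta\;L_1.$$
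On $I_a$, one diagonal entry dominates $\kappa|L_1|$ and the other equals $\kappa\sin^2\zeta\,|L_1|$. So $M_\zeta$ is admissible.

By Lemma 2(ii), condition (5) holds with $Y=1$ and $\epsilon^2=c_3N$, once $c_3$ is small in terms of $c_2$. Take $B=3\log n$. It now suffices to find $\zeta_0>0$ with
$$\zeta_0=o(1/\log n),\qquad|\Phi(\zeta_0)-\Phi(0)|\gtrsim1. \tag{12}$$
Indeed, $\Psi=\int_0^{\zeta_0}\Psi_\zeta\,d\zeta$ is supported on $[-2,2]^m$ and differs from $\Pi_{\zeta_0}-\Pi_0$ by at most $B\zeta_0=o(1)$ in norm. Propositions 2 and 3 then apply with $\epsilon^2\asymp\log m$.

*Case I: $\sigma\ge\kappa^3\lambda^2$.* The dual rule $1-F(\mathbf 1-x)$ has the extension $-F^*(-\theta)$, and minterms and maxterms exchange roles. By reflecting $\Psi$ if necessary, we may assume that $F$ has a maxterm $S$ of size $\sigma$.

Fix the coordinates outside $S$ at $2$, so that $F^*=\max_{k\in S}\theta_k$. Apply the construction to the coordinates in $S$ only, with $u=v$ the basis vector of the zero pattern. These coordinates are then independent with law $M_\zeta^{00}$, and $\Phi(0)\le-1$.

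Choose $\zeta_0$ with $\sin^2\zeta_0=2/(\kappa\sigma)$. Each coordinate then equals $1$ with probability $2/\sigma$, so $\Phi(\zeta_0)\ge1-3e^{-2}>0$. Moreover $\zeta_0\lesssim1/(\kappa^2\lambda)\le m^{-\delta/3}/\log n$. This proves (12).

*Case II: $\sigma<\kappa^3\lambda^2$.* Use the singular vectors $u,v$. Let $Q_\vartheta$ be the orthogonal projection onto $(\sin\vartheta,\cos\vartheta)^\top$. We first show that
$$u^\top F[Q_{\vartheta_0}]v\gtrsim1\quad\text{for some }0<\vartheta_0\le1/\lambda. \tag{13}$$

Let $0<\eta\le1/4$. By regularity and majority amplification, there is a multilinear $\tilde p$ with $0\le\tilde p\le1$ and $|\tilde p-F|\le\eta$ on the cube, of degree at most $D=CK\lambda\log(1/\eta)$. The function $\psi(\vartheta)=u^\top\tilde p[Q_\vartheta]v$ is a trigonometric polynomial of degree at most $2D$, bounded by one. Moreover,
$$\psi(0)=0,\qquad\psi'(0)=\sum_{\text{edges}}v_xu_y\{\tilde p(y)-\tilde p(x)\}\ge\lambda/2.$$
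Bernstein's inequality gives $|\psi''|\le4D^2$. At $\vartheta_0=\lambda/(8D^2)$ we obtain $\psi(\vartheta_0)\ge\lambda^2/(32D^2)$. This exceeds $2\eta$ for a small constant $\eta=\eta(K)$. Since $F[Q_\vartheta]-\tilde p[Q_\vartheta]$ has operator norm at most $\eta$, (13) follows.

For $|t|<1$, the matrix $P=P_t$ does not depend on $t$. It has $P^{01}=\kappa\sin\zeta$, $P^{00}\le\zeta^2$ and $1-P^{11}\le\zeta^2$. Its eigenvalues are therefore within $\zeta^2$ of $0$ and $1$. For small $\zeta$, its top eigenvector is $(\sin\vartheta,\cos\vartheta)^\top$ with $\tan2\vartheta=2P^{01}/(P^{11}-P^{00})$. By continuity, $\vartheta=\vartheta_0$ at some $\zeta_0\le2/(\kappa\lambda)=o(1/\log n)$. Note that $\sigma\zeta_0^2\le4\kappa\to0$.

In the product eigenbasis, $F[Q_{\vartheta_0}]$ is diagonal with entries $F(z)$. The entries of $F[P]$ are the expected values of $F$ after flipping each bit of $z$ with probability at most $\zeta_0^2$. The value $F(z)$ is forced by a minterm or a maxterm, so the two matrices differ by at most $\sigma\zeta_0^2$ in operator norm.

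The integrand in (7) vanishes for $|t|>2$. For $1<|t|\le2$ it is at most $\sqrt{2\sigma}\,\zeta_0$ in absolute value, by Lemma 1. Hence
$$\Phi(\zeta_0)=2u^\top F[Q_{\vartheta_0}]v+o(1).$$
Since $\Phi(0)=0$, this proves (12).

#### Proof of part 3

Set the last $m-r$ columns to zero, so that each row contributes $\min_{k\le r}|\theta_{ik}|$. For bounded $r$, apply part 1 to this rule on $r$ studies. We may therefore assume that $r$ exceeds a large absolute constant.

Define a real Schwartz function $\psi$ by
$$\hat\psi(z)=\Big(e^{\mathrm iz}-\sum_{j<r}\frac{(\mathrm iz)^j}{j!}\Big)\chi(24z/r).$$
For $j\le4$ and $|z|\le r/12$, the $j$th derivative of the bracket is bounded by $|z|^{r-j}/(r-j)!\le2^{4-r}$. Thus $(1+t^4)|\psi(t)|\lesssim r2^{-r}$, and so $\int(1+t^2)|\psi|\le1/2$. Put
$$\Psi=\int(\delta_t-\delta_0)^{\otimes r}\,\{\delta_1(dt)-\psi(t)\,dt\}.$$
Only the term $\delta_t^{\otimes r}$ charges the set where $V(\theta)=\min_k|\theta_k|$ is positive. Therefore
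$$\|\Psi\|\le2^{r+1},\qquad|\Psi|(V>0)\le\tfrac32,\qquad\int V\,d\Psi\ge\tfrac12,\qquad\int V^2\,d|\Psi|\le\tfrac32.$$

If $\|\xi\|_1\le r/24$, then $\hat\Psi(\xi)$ is an $r$-fold finite difference of a polynomial of degree less than $r$, so it is zero. This holds in particular for $\|\xi\|_2\le\sqrt r/24$. Since $r=o(\log n)$, Lemma 2(i) gives $\|\Psi\|_\epsilon\le n^{-2}$ for $\epsilon^2=cr/\log n$ with $c$ small.

Let $\Psi_\pm$ be the positive and negative parts of $\Psi$, and let $a=s/(3n)$. Draw all $n$ vectors $\theta_i/\epsilon$ independently from $a\Psi_\pm+(1-a\|\Psi_\pm\|)\delta_0$. These are probability measures because $\beta<1$ and $2^r=n^{o(1)}$.

Under either prior, the number of rows with $V>0$ is binomial with mean at most $s/2$. The means of $T_F$ differ by at least $s\epsilon/6$, and its variances are at most $s\epsilon^2/2$. The laws of the data are within $1/n$ in total variation. Now apply (3). ∎

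## S2 Proofs of the Risk Upper Bounds

### S2.1 Proof of Theorem 2

#### Part I: analysis of $\widehat T$

We use the following bound.

**Proposition 4.** For real $f\in\mathcal B(a)$, the function $g(x)=\mathbb Ef(x+\mathrm i\sqrt2Z)$ is real and satisfies $\mathbb Eg(X')=f(\theta)$ when $X'\sim N(\theta,2\mathbf I_m)$. Moreover,
$$\|g\|_\infty\le\|f\|_\infty\exp\big(a^2\bar d+2a\bar d\sqrt{\log(2m)}\big).$$

*Approximation error.* By multilinearity, the value of $p$ at $z\in[0,1]^m$ is its expectation under independent Bernoulli($z_k$) inputs. Take $z_k=\varphi_*((|\theta_k|-t)/h_j)$. If $F^*(|\theta|)\le t$, then $z$ vanishes on a maxterm, so $p(z)\le1/3$. If $F^*(|\theta|)\ge t+h_j$, then $z$ equals one on a minterm, so $p(z)\ge2/3$.

By Proposition 1, the success probability in Step 2 is at most $0.14$ in the first case and at least $0.34$ in the second. Hoeffding's inequality gives $G_{j,t}\le2^{-j}$ and $G_{j,t}\ge1-2^{-j}$, respectively.

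If the current interval contains $F^*(|\theta|)$, step $j$ of the search thus discards it with probability at most $2^{-j}$. If this first happens at step $j$, the final error is at most $\ell_j$. Hence
$$|t+U_{J,t}(\theta)-F^*(|\theta|)|\le\epsilon+\sum_{j\ge1}2^{-j}\ell_j=4\epsilon\quad\text{if }F^*(|\theta|)\in[t,t+\ell_J]. \tag{14}$$
If $\beta<1$ and $F^*(|\theta|)=0$, then every $G_{j,t}(\theta)$ vanishes, and $U_{J,t}(\theta)=0$.

*Variance.* We have $G_{j,t}\in\mathcal B(Cj/h_j)$ and $\sum_jj/h_j\lesssim1/\epsilon$. Therefore $U_{J,t}\in\mathcal B(C/\epsilon)$, and also $0\le U_{J,t}\le\ell_J\lesssim\log n$. With $a=C/\epsilon$, the exponent in Proposition 4 is at most
$$\Big(\frac{C^2}{A^2}+\frac{2C\sqrt K}A\Big)\log n.$$
Choose $A$ so that this is at most $\gamma\log n$, where $\gamma=(2\beta-1)/4$. Then
$$|\hat V_i-F^*(|\theta_i|)|\lesssim\|X_i''-\theta_i\|_\infty+n^\gamma\log n, \tag{15}$$
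and so $\operatorname{Var}(\hat V_i)\lesssim n^{2\gamma}\log^2n$.

*Bias.* By Proposition 4, $\mathbb E(\hat V_i\mid X_i'')=\hat t_i+U_{J,\hat t_i}(\theta_i)$. The event $\|X_i''-\theta_i\|_\infty\le\log n$ fails with probability at most $n^{K-(\log n)/4}$. By (15) and the Cauchy–Schwarz inequality, its complement contributes at most $n^{-2}$ to the bias.

On that event, (14) applies with $t=\hat t_i$. If in addition $\beta<1$ and $F^*(|\theta_i|)=0$, then $\hat t_i=0$ and the conditional bias is zero. The total bias is therefore at most $4s\epsilon+1/n$, and
$$\mathbb E(\widehat T-T_F)^2\lesssim s^2\epsilon^2+n^{1+2\gamma}\log^2n\lesssim s^2\bar d/\log n,$$
because $1+2\gamma<2\beta$.

#### Part II: analysis of $\overline T$

Choose a minterm $S$ and a maxterm $S'$ that attain (1) at $a=|\theta_i|$. Then
$$|F^*(|X_i|)-F^*(|\theta_i|)|\le\max_{k\in S\cup S'}|X_{ik}-\theta_{ik}|.$$
The right side has second moment at most $C\log(2\sigma)\lesssim\log(2\lambda)$. Minkowski's inequality completes the proof. ∎

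### S2.2 Proof of Theorem 3

If $\lambda m^\delta\le\log n$, then $m\le(\log n)^{1/\delta}\le\sqrt n$ and $d\log(2m)\lesssim\log n$. The first parts of Theorems 1 and 2 give the rate $\lambda/\log n$. If $\lambda\ge m^\delta\log n$, their second parts give the rate $\log m$. In both cases the rate is of order $\log(1+\lambda/\log n)$. ∎

### S2.3 Proof of Theorem 4

For part 1, the lower bound follows from parts 1 and 3 of Theorem 1, since $\max\{r,\sqrt{r(m-r+1)}\}\asymp\sqrt{rm}$.

The upper bound follows from Theorem 2 and the known bound $d_0(F_r)\lesssim\sqrt{rm}$, whose derivation we recall. Quantum search finds one of $j$ marked items among $m$ with $O(\sqrt{m/j})$ expected queries, without knowing $j$ (Boyer et al., 1998). By repetition, $O(\sqrt{rm})$ queries find and verify $r$ distinct ones with probability at least $2/3$ whenever they exist. This procedure never accepts otherwise. The acceptance probability of a $Q$-query algorithm is a polynomial of degree at most $2Q$ (Beals et al., 2001).

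For part 2, fix a minterm $S$ and $k\in S$. Set the columns outside $S$ to zero and those in $S\setminus\{k\}$ to $\log n$. Let column $k$ either vanish or have $s$ randomly placed entries equal to $\rho=\sqrt{\log(1+n/s^2)}$. The score is then $0$ or $s\rho$. As in Ma, Cai and Li (2018), the likelihood ratio has second moment at most $\{1+(s/n)(e^{\rho^2}-1)\}^s\le e$. This gives the lower bound.

For the upper bound, use $\sum_iV_i1\{V_i>4\sqrt{\log n}\}$ with $V_i=F^*(|X_i|)$. Each row has error at most $\|X_i-\theta_i\|_\infty+4\sqrt{\log n}$. A row with score zero has $V_i\le\|X_i-\theta_i\|_\infty$, so its mean squared error is $O(n^{-6})$. Minkowski's inequality gives the result. ∎

## S3 Proofs of Propositions 1–4

### S3.1 Proof of Proposition 1

We first show that, for $z\in[0,1]^m$ and $y\in\mathbb C^m$,
$$|p(z+y)-p(z)|\le\exp\big(2\pi\bar d\,\|y\|_\infty^{1/2}\big)-1. \tag{16}$$
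Write $z_k=(1+\cos a_k)/2$ with $a_k$ real, and $z_k+y_k=(1+\cos b_k)/2$. Then $|y_k|=|\sin\frac{b_k-a_k}2\sin\frac{b_k+a_k}2|$. After changing the sign of $b_k$ and shifting it by a multiple of $2\pi$, we may assume that $|\sin\frac{b_k-a_k}2|\le|y_k|^{1/2}$ and $|\operatorname{Re}(b_k-a_k)|\le\pi$. Since $|\sin w|\ge2|w|/\pi$ for $|\operatorname{Re}w|\le\pi/2$, it follows that $|b_k-a_k|\le\pi|y_k|^{1/2}$.

As a function of $a$, $p$ is a trigonometric polynomial bounded by one, whose frequencies have $\ell_1$ norm at most $\bar d$. Apply Bernstein's inequality to the real and imaginary parts of the direction $b-a$. Each differentiation in that direction multiplies the supremum norm by at most $2\bar d\|b-a\|_\infty$. Summing the Taylor series gives (16).

Next, $\|\varphi^\tau-\varphi\|_\infty\le C\sum_j4^{4j}\tau^42^{-10j}\le C\tau^4$. By (16), replacing $\varphi$ by $\varphi^\tau$ changes the value of $p$ by at most $e^{C_1\bar d\tau^2}-1$. Since $k_M(\tau)\le C\sqrt Me^{-M\tau^2/4}$, the average change is at most $C\bar d/M$ for $M\ge8C_1\bar d$. This is at most $1/20$ when $C_0$ is large. The symmetry $\tau\mapsto-\tau$ shows that $f_t$ is real.

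Now expand a monomial of $p$ with index set $S$. Each term has the form
$$\prod_{k\in S}\varphi_{j_k}(\theta_k)\cdot\prod_{k\in S}\{1-(1-e^{\mathrm i4^{j_k}\tau})^4\}.$$
All frequencies in $\tau$ of the second product are at least $\sum_k4^{j_k}$. The kernel $k_M$ is a trigonometric polynomial of degree $M$, so the term integrates to zero unless $\sum_k4^{j_k}\le M$. The finitely many surviving terms have frequencies $\xi$ with $\|\xi\|_2^2\le M$ and $\|\xi\|_1\le\sqrt{\bar dM}$. Thus $f_t\in\mathcal B(\sqrt{C_0})$.

Finally, suppose $\beta<1$ and $F^*(|\theta|)=0$. Then $\theta$ vanishes on a maxterm $S$, and $\varphi^\tau(\theta_k)=0$ for $k\in S$. The multilinear polynomial $p$ vanishes at all Boolean points that are zero on $S$, and hence at all such complex points. So $f_t(\theta)=0$. ∎

### S3.2 Proof of Proposition 2

Take a constant $C\ge\max\{1,\|\Psi\|\}$, and let $\pi_\pm=\Psi_\pm/C+(1-\|\Psi_\pm\|/C)\delta_0$. Then $\pi_+-\pi_-=\Psi/C$. For $i\le s$ put $\theta_i=\epsilon(L\mathbf 1+\vartheta_i)$, with the $\vartheta_i$ drawn independently from $\pi_\pm$. Set the other rows to zero.

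The quantity $F^*(|L\mathbf 1+\vartheta|)-L$ is at most $\|\vartheta\|_\infty$ in absolute value, and it tends to $F^*(\vartheta)$ as $L\to\infty$. By dominated convergence, the two means of $T_F$ differ by at least $cs\epsilon$ for large $L$. The variances are $O(s^{3/2}\epsilon^2)$. The laws of the data are within $s\|\Psi\|_\epsilon\le1/n$ in total variation. Apply (3). ∎

### S3.3 Proof of Proposition 3

Write $M_\zeta=M_0+\sum_{a,b}R^{ab}e_ae_b^\top$ and expand the tensor power. A term that uses $R^{a_kb_k}$ in the coordinates $k\in S$ is the product of these scalar measures with $\tilde u^\top M_0^{\otimes(m-|S|)}\tilde v$, where $\tilde u$ and $\tilde v$ are subvectors of $u$ and $v$. By (4), the last factor has norm at most one. So (5) gives $\|\Pi_\zeta\|_\epsilon\le(1+1/m)^m\le e$ throughout the strip.

Fix a real $\zeta$ and a test function bounded by one. Let $g(z)$ be its integral against $\Pi_{\zeta+z}*N(0,\epsilon^{-2}\mathbf I)$. Then $g$ is entire, and $|g|\le e$ in the strip. Integrate $g(z)/(z^2\cos Bz)$ around the rectangle with sides $\operatorname{Im}z=\pm Y$ and $\operatorname{Re}z=\pm j\pi/B$, and let $j\to\infty$. The residues are $g'(0)$ at zero and $-\gamma_lg(z_l)$ at $z_l$. Hence
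$$\Big|g'(0)-\sum_l\gamma_lg(z_l)\Big|\le\frac e{Y\sinh(BY)}\le n^{-2}.$$
Take the supremum over test functions. ∎

### S3.4 Proof of Proposition 4

By the Paley–Wiener and Phragmén–Lindelöf theorems, $f$ extends to an entire function with
$$|f(x+\mathrm iy)|\le\|f\|_\infty e^{h(y)},\qquad h(y)=\sup_{\xi\in\mathcal K_a}\langle\xi,y\rangle.$$
The function $h$ is $a\sqrt{\bar d}$-Lipschitz, and $\mathbb Eh(Z)\le a\bar d\sqrt{2\log(2m)}$. Gaussian concentration, applied to $\mathbb Ee^{\sqrt2h(Z)}$, gives the bound on $\|g\|_\infty$. The symmetry of $Z$ shows that $g$ is real.

Finally, $\mathbb Eg(X')=\mathbb Ef(\theta+\sqrt2(Z'+\mathrm iZ))$ for an independent standard Gaussian vector $Z'$. The law of $Z'+\mathrm iZ$ is invariant under multiplication by $e^{\mathrm i\tau}$. By the mean value property, this expectation is $f(\theta)$. ∎

## S4 Proofs of Technical Lemmas

**Proof of Lemma 1.** Allow a different matrix $0\preceq P_k\preceq\mathbf I$ in each tensor factor of $F[P]$. Replacing $P_k$ by $P_k'\succeq P_k$ adds $P_k'-P_k$ tensored with a positive semidefinite matrix, because $F$ is monotone. Hence $0\preceq F[P]\preceq F[P']\preceq\mathbf I$ whenever $0\preceq P\preceq P'\preceq\mathbf I$.

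In the first case, $P\preceq\operatorname{diag}(2P^{00},2P^{11})\preceq P'$, where $P'=\operatorname{diag}(\rho,1)$ and $\rho=2P^{00}$. The matrix $F[P']$ is diagonal. Its entry at $x$ is the probability that $F=1$ after each zero of $x$ is changed to one with probability $\rho$. If $F(x)=0$, then $x$ vanishes on a maxterm, so this probability is at most $\sigma\rho$. By the Cauchy–Schwarz inequality,
$$|u^\top F[P]v|^2\le v^\top F[P]v\le\sigma\rho.$$

In the second case, $P\succeq\operatorname{diag}(0,1-\rho)$ with $\rho=2(1-P^{11})$. The same argument with minterms gives $u^\top(\mathbf I-F[P])u\le\sigma\rho$. Since $u^\top F[P]v=-u^\top(\mathbf I-F[P])v$, the claim follows. ∎

**Proof of Lemma 2.** Rescale so that the noise has the standard normal density $\phi$.

(i) A smooth partition of unity in frequency gives $\phi=\sum_{j\ge1}\phi_j$, with $\hat\phi_j$ supported in $\{j-2\le|\xi|\le j\}$. Then $\|\phi_j\|_1\lesssim\|\hat\phi_j\|_2+\|\hat\phi_j'\|_2\lesssim e^{-j^2/3}$. The convolution of the rescaled measure with $\phi_{j_1}\otimes\dots\otimes\phi_{j_r}$ vanishes when $\sum_kj_k^2\le\omega^2/\epsilon^2$. The norms of the remaining products sum to at most $e^{-\omega^2/(4\epsilon^2)}(C\sum_je^{-j^2/12})^r$.

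(ii) Let $m_k$ be the moments of the rescaled measure, so that $|m_k|\le(2\epsilon)^k\|\mu\|$. The Cauchy–Schwarz inequality and the Hermite expansion of $\phi(\cdot-t)/\phi$ give
$$\|\mu\|_\epsilon^2\le\sum_{k>N}\frac{|m_k|^2}{k!}\le\|\mu\|^2\sum_{k>N}\Big(\frac{4e\epsilon^2}N\Big)^k\le\|\mu\|^2\Big(\frac{4e\epsilon^2}N\Big)^N.$$
∎

**Proof of Lemma 3.** (i) Let $k_\omega$ have Fourier transform $\chi(\cdot/\omega)$, so that $\|k_\omega\|_\infty\lesssim\omega$. For small $\omega$, the map $G\mapsto\chi\cdot(t+G*k_\omega)$ is a contraction on the real odd functions in $L^1$. Its fixed point $G$ is smooth and compactly supported, with $\|G\|_1\lesssim1$. Put
$$\Gamma=G-G*k_\omega=t\chi-(1-\chi)(G*k_\omega).$$
The first expression shows that $\Gamma$ is a Schwartz function with $\hat\Gamma=0$ on $[-\omega,\omega]$. The second gives the other properties, once $\omega$ is so small that $\|G*k_\omega\|_\infty\le1/2$.

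(ii) Consider the restrictions to $[0,\infty)$ of the functions $g/w_0$, where $g$ is real and Schwartz and $\hat g=0$ on $[-1,1]$. We claim that they are dense in $C_0([0,\infty))$. Suppose that a finite signed measure $\mu$ on $[0,\infty)$ annihilates them. Then the tempered distribution $\mu/w_0$ has Fourier transform supported in $[-1,1]$, so it is a real-analytic function. It vanishes on $(-\infty,0)$, and hence everywhere. The claim follows from the Hahn–Banach theorem.

Since $w_1(x)/w_0(x)\to2$ as $x\to\infty$, the function $(3/2-w_1/w_0)_+$ belongs to $C_0([0,\infty))$. Choose $g/w_0$ uniformly within $1/2$ of it. Then $g\ge w_0-w_1$ on $[0,\infty)$. ∎
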